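\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Optimal inference from one noisy Harris path]{Optimal inference for a conditioned Galton--Watson tree from one noisy Harris path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the scale parameter $\sigma^{-1}$ of a critical Galton--Watson tree with $n$ nodes from its Harris path. Aza\"\i s, Genadot and Henry proved consistency, without a rate, when both the number of trees and their sizes are large. We show that one tree is enough, even if every value of the path is corrupted by Gaussian noise of standard deviation $s$. With only a finite offspring variance, consistent estimation is possible if and only if $s=o(n)$. Our estimator is explicit and asymptotically normal. Under moment conditions it attains the minimax rate $\sqrt{s/n}$, and for $\sqrt n\ll s\ll n$ we determine the exact minimax constant.
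\end{abstract}

\maketitle

\section{Introduction}

Galton--Watson trees conditioned on their size are a standard model for large hierarchical data. They include uniform plane trees, binary trees and Cayley trees \cite{J12}. Such a tree $\tau_n$, with $n$ nodes, is determined by its Harris path $H$, the walk of $2n$ steps that records the height during a tour around the tree. If the offspring distribution has mean $1$ and variance $\sigma^2$, Aldous \cite{Al} proved that $n^{-1/2}H(2n\,\cdot)$ converges in law, for the uniform topology, to $2\sigma^{-1}$ times a normalized Brownian excursion. The problem is to estimate the scale parameter $\lambda=\sigma^{-1}$ from the path.

Bharath et al.\ \cite{Bh} used the height of a random node in each tree of a forest. Aza\"\i s, Genadot and Henry \cite{AGH} reduced the variance by projecting each path on the mean excursion. Their main results \cite[Section 4]{AGH} concern a least square estimator and a Wasserstein estimator: if all the trees are large enough, the upper limit of the error, as the number of trees tends to infinity, is almost surely small. These estimators are not consistent from one tree, and an error bound in terms of the smallest tree is left as a question. The same paper shows that the empirical variance of the numbers of children is consistent from one tree, and central limit theorems for degree counts and other additive functionals can be found in \cite{J16}. Such statistics require the exact tree. A reason for working with the path is that it remains usable when noise makes the tree unrecoverable. This is examined by simulation in \cite[Subsection 5.3]{AGH}, and we know of no theorem about it.

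In this paper a single tree is observed through
\begin{equation}\label{model}
Y_k=H(k)+s\,\varepsilon_k,\qquad 1\le k\le 2n-1,
\end{equation}
where the $\varepsilon_k$ are independent standard Gaussian variables, independent of the tree, and $s=s_n\ge0$ is known. We estimate $\lambda$ from a quadratic form in the increments of $Y$, and obtain the following results.
\begin{itemize}
\item For every offspring distribution with finite variance, the estimator converges to $\lambda$ in every $\mathbf L^q$ as soon as $s=o(n)$. Otherwise no estimator is consistent (Theorem \ref{th:cons}). The noise may thus be much larger than the height of the tree, which is of order $\sqrt n$.
\item We give a nonasymptotic error bound and a central limit theorem (Theorem \ref{th:upper}). For forests, the error is controlled by the size of the smallest tree, uniformly in the number of trees (Corollary \ref{cor:forest}).
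\item With a bounded moment of order $r+2$, the minimax rate is $\sqrt{s/n}$ for $n^{1/(r+1)}\le s\le n$. For bounded degrees, the error is $O(\sqrt{(1+s)/n})$ at every noise level. With a bounded third moment and $\sqrt n\ll s\ll n$,
\[
\inf_{\lambda^*}\sup_\mu\ \sigma\,\E\big[(\lambda^*-\sigma^{-1})^2\big]\sim\frac{s}{\sqrt2\,n},
\]
where $\lambda^*$ ranges over all estimators and $\mu$ over the offspring distributions (Theorem \ref{th:minimax}).
\end{itemize}

For a Brownian motion observed with noise, this rate and this constant are due to Gloter and Jacod \cite{GJ}. Our statistic is a realized kernel in the sense of Barndorff-Nielsen, Hansen, Lunde and Shephard \cite{BHLS}, and its limiting variance and optimal kernel are the ones found there. The point is to prove that these answers hold for a tree. A diagonal argument based on Aldous' theorem can give some consistent estimator, but it gives neither a bandwidth nor a rate, because it says nothing at a prescribed scale $o(n)$. Moreover, the Harris path is in general not Markov, and it is globally conditioned. A related question, for a lattice walk sampled without noise, is studied in \cite{DH}.

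The upper bounds rest on an exact identity (Proposition \ref{pr:id}) that turns a quadratic form of the path into a predictable sum over the numbers of children. It is a martingale approximation in the spirit of Gordin \cite{Go}, and it reflects the proportionality between the height and the \L ukasiewicz walk \cite{MM}. The lower bounds come from a decomposition of the score over dyadic scales.

Section \ref{s:gw} collects estimates on conditioned trees. Section \ref{s:est} defines the estimator and analyzes it without noise. Section \ref{s:main} contains the main results.

\section{Conditioned Galton--Watson trees}\label{s:gw}

\subsection{Definitions and classical estimates}

Let $\mu$ be an offspring distribution with mean $1$, variance $\sigma^2\in(0,\infty)$ and generating function $\varphi$. We put
\[
\lambda=\sigma^{-1},\qquad \beta=2\sigma^{-2}.
\]
Under $\PP$, the variables $\xi,\xi_1,\xi_2,\dots$ are independent with law $\mu$, and $\tau$ is the tree coded by $(\xi_i)$ in depth-first order. We write $\PP_n$ for the law conditioned on $\#\tau=n$, whenever this event has positive probability, and $\|\cdot\|_q$ for the norm of $\mathbf L^q(\PP_n)$. The same symbols are used when noise is added. Nodes are identified with their depth-first ranks, and $|v|$ is the height of $v$.

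For $1\le k<2n$, we have $H(k)=|v|+1$, where $v$ is the node occupied at time $k$ of the tour. We set $H=0$ elsewhere on $\Z$, and $X_k=H(k)-H(k-1)$. The first visit to $v$ occurs at a time $t_v$, and these times are exactly the up-steps. By mirror symmetry, $H(2n-\cdot)$ has the same law as $H$.

For an integer $r\ge1$, let $\mathcal M_r$ be the set of critical laws such that
\[
\min(\mu(0),\mu(1))\ge\delta_0,\qquad \sum_k k^{r+2}\mu(k)\le L.
\]
We fix $0<\delta_0<1/4$, and we take $L$ larger than the corresponding moment of the geometric law $\mu(k)=2^{-k-1}$. Then $\mathcal M_r$ contains a set $\mathcal L$ of linear fractional laws
\begin{equation}\label{lf}
\mu_p(0)=p,\qquad \mu_p(k)=(1-p)^2p^{k-1}\quad(k\ge1),
\end{equation}
where $p$ ranges over a compact interval with $1/2$ in its interior. For these laws, $\beta=(1-p)/p$.

Throughout, $\mu$ belongs to a \emph{class}, which is either some $\mathcal M_r$ or one arbitrary critical law with finite positive variance. The constants $c,C$ depend only on the class and on fixed parameters such as exponents and kernels. Limit statements hold along any sequence of laws in the class whose variances converge. Note that $\xi^2$ is uniformly integrable over a class.

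Let $S_k=\sum_{i\le k}(\xi_i-1)$ and $W_k=1+S_k$. A forest of $w$ trees has $k\ge1$ nodes with probability $\pi(w,k)=\frac wk\PP(S_k=-w)$; see \cite{J12}. We put $\pi(w,0)=\mathbf 1_{w=0}$. The local limit theorem \cite[Chapter VII]{Pe} is uniform over a class, and gives
\begin{equation}\label{llt}
\begin{gathered}
\sup_x\PP(S_k=x)+\PP(\#\tau>k)\le C(k+1)^{-1/2},\\
\pi(1,n)\ge cn^{-3/2},\qquad \pi(w,k)\le C(k+1)^{-1}.
\end{gathered}
\end{equation}
For the last bound, write $\pi(w,k)=-j^{-1}\E[S_j\mathbf 1_{S_k=-w}]$ with $j=\lceil k/2\rceil$ and condition on $S_j$.

By the cycle lemma \cite{J12}, a uniform cyclic shift of $(\xi_1,\dots,\xi_n)$ under $\PP_n$ is a \emph{bridge}, that is, an i.i.d.\ sequence conditioned on $S_n=-1$. Hence \eqref{llt} implies the following property.
\begin{itemize}
\item[(B)] Any $k\le 3n/4$ coordinates of the bridge have a density at most $C$ with respect to $\mu^{\otimes k}$.
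\end{itemize}

For $1\le i\le|v|$, let $R_i(v)$ be the number of children of the $i$th ancestor of $v$ that lie to the right of the ancestral line of $v$. Under $\PP$, let $R,R_1,R_2,\dots$ be i.i.d.\ with $\PP(R=k)=\PP(\xi>k)$. Then $\E R=\sigma^2/2$ and $\PP(R\ge1)=\mu(0)$. We use the following form of the classical spinal decomposition.

\begin{lemma}\label{le:spine}
For $i\le n/2$ and $F\ge0$,
\[
\E_n\sum_{|v|\ge i}F(R_1(v),\dots,R_i(v))\le Cn\,\E F(R_1,\dots,R_i),
\qquad \E_n\#\{v:|v|=i\}\le C\sqrt n .
\]
\end{lemma}

\begin{proof}
A tree with a marked node $v$, $|v|\ge i$, splits into three parts. The first is obtained by erasing the descendants of the $i$th ancestor, which becomes a marked leaf. By the cycle lemma, such trees with $k$ unmarked nodes have total weight $\PP(S_k=0)$. The second part consists of the $i$ ancestors, with degrees $d_j>R_j(v)$ and weight $\prod_j\mu(d_j)$. The third is a forest of $w=1+\sum_j(d_j-1)$ trees. Decomposing at the hitting time of $-w$ gives
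\[
\sum_k\PP(S_k=0)\,\pi(w,n-i-k)=\PP(S_{n-i}=-w)\le Cn^{-1/2}.
\]
Sum over the $d_j$ and divide by $\pi(1,n)$. If $|v|=i$, only $k=0$ occurs, and $\pi(w,n-i)\le C/n$.
\end{proof}

\subsection{Increments of the Harris path}

For $1/2\le\rho<1$, put $T=\E\rho^{2\#\tau}$ and $u=1-T$. The equation $T=\rho^2\varphi(T)$ can be written
\begin{equation}\label{u}
u^2\psi(u)=(1-\rho^2)\varphi(1-u),\qquad \psi(u)=\int_0^1(1-y)\varphi''(1-yu)\,dy .
\end{equation}
The function $\psi$ is nonincreasing, with $\psi(0)=\sigma^2/2$ and $\psi(1)=\mu(0)$. Therefore
\begin{equation}\label{u2}
c\sqrt{1-\rho}\le u\le C\sqrt{1-\rho},\qquad \E T^{R}\le1-\mu(0)u .
\end{equation}

\begin{lemma}\label{le:inc}
For $q\ge1$ and every integer $h\ge1$,
\[
\sum_{k\in\Z}\E_n|H(k)-H(k-h)|^q\le Cnh^{q/2}.
\]
\end{lemma}

\begin{proof}
The left side is constant for $h\ge2n$. By the triangle inequality we may thus assume $h\le n/2$, and by symmetry it suffices to treat positive parts. Let $A_v$ be the number of ancestors of $v$ among $v-h,\dots,v-1$. If $v$ is occupied at time $k$, then $H(k)-H(k-h)\le1+A_v$. Since $v$ is occupied $1+\xi_v$ times, we must bound $\E_n\sum_v(1+\xi_v)(1+A_v)^q$.

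The variable $A_v$ counts the weak ascending ladder epochs of the walk with steps $\xi_{v-1}-1,\dots,\xi_{v-h}-1$. Reading indices cyclically can only increase it. By (B), it suffices to bound its $q$th moment for i.i.d.\ steps. The first ladder epoch is the difference of ranks between a node and its parent. The nodes in between form a forest with fewer trees than the degree of the parent. So the generating function of this epoch at $\rho^2$ is $\rho^2\E T^R$. With $\rho=1-1/(2h)$, we get from \eqref{u2}
\[
\PP(A_v\ge j)\le\rho^{-2h}(\E T^R)^j\le4e^{-cj/\sqrt h}.\qedhere
\]
\end{proof}

\subsection{Predictable sums}

A family $\omega=(\omega_v)_{v\le n}$ is \emph{predictable} if $\omega_v$ is a function of $\xi_1,\dots,\xi_{v-1}$. We extend it by zero to the sequences that are impossible under $\PP_n$, and put
\[
[\omega]_q=\Big(\frac1n\sum_v\E_n|\omega_v|^q\Big)^{1/q}.
\]
If $\E\chi(\xi)=0$, the partial sums of $\omega_v\chi(\xi_v)$ form a martingale under $\PP$, but not under $\PP_n$. The next two lemmas show that the usual martingale estimates survive the conditioning.

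\begin{lemma}\label{le:mart}
For each $q\ge2$ there is $q'$ such that, if $\omega$ is predictable and $\E\chi(\xi)=0$,
\[
\Big\|\sum_v\omega_v\chi(\xi_v)\Big\|_q\le C[\omega]_{q'}\Big(\sqrt{n\,\E\chi(\xi)^2}+\sup|\chi|\Big).
\]
\end{lemma}

\begin{proof}
We may assume $q>2$. Take $q'=32(q+1)$ and normalize so that $[\omega]_{q'}\le1$, $\E\chi(\xi)^2\le1$ and $|\chi|\le\sqrt n$. Cut $\{1,\dots,n\}$ dyadically from both ends into intervals $I=(a,b]$ of two kinds. For the first kind, $b\le n/2$ and $b-a\le a+1$. For the second, $a\ge\lfloor n/2\rfloor$ and $b-a\le n-b+1$. Every fixed positive power of $\theta=(b-a)/n$ has a bounded sum over these intervals. It is therefore enough to prove that
\begin{equation}\label{goal}
\E_n|Z|^q\le C\theta^{1/16},\qquad\text{where } Z=n^{-1/2}\sum_{v\in I}\omega_v\chi(\xi_v).
\end{equation}

Let $\PP^a$ be the law under which $(\xi_1,\dots,\xi_a)$ has its $\PP_n$-distribution and the later variables are independent with law $\mu$. On $\sigma(\xi_1,\dots,\xi_b)$, the density of $\PP_n$ with respect to $\PP^a$ is
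\begin{equation}\label{dens}
f=\mathbf 1_{\{W_i>0,\ a<i<b\}}\,\frac{\pi(W_b,n-b)}{\pi(W_a,n-a)} .
\end{equation}
We claim that
\begin{equation}\label{tailf}
\PP_n(f>\Theta)\le C\Theta^{-3/4}\theta^{-1/2},\qquad\Theta\ge1 .
\end{equation}
Put $k=n-a$. For both kinds of intervals, $f\le C/(k\pi(W_a,k))$. With $\epsilon=C/(k\Theta)$, this gives
\[
\PP_n(f>\Theta)\le Cn^{3/2}\sum_{w\ge1}\PP(\#\tau>a,\,W_a=w)\min\{\epsilon,\pi(w,k)\}.
\]
For the first kind, the right side is at most $Cn^{3/2}\epsilon(a+1)^{-1/2}$, which suffices. For the second kind, the Markov property at time $\lfloor a/2\rfloor$ and \eqref{llt} give $\PP(\#\tau>a,W_a=w)\le C/n$. Moreover $\E(S_k^-)^4\le Ck^2$, because $\E e^{-t(\xi-1)}\le e^{t^2\E\xi^2/2}$ for $t\ge0$. Hence, for every $x>0$,
\[
\sum_{w\ge1}\min\{\epsilon,\pi(w,k)\}\le\epsilon x+k^{-1}\E[S_k^-\mathbf 1_{S_k^->x}]\le\epsilon x+Ckx^{-3}.
\]
The choice $x=\sqrt k\,\Theta^{1/4}$ proves \eqref{tailf}.

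Let $p$ be $2$ or $4q+4$, and $\Omega=n^{-1}\sum_{v\in I}|\omega_v|^p$. H\"older's inequality gives $\E_n\Omega\le\theta^{7/8}$. Recall the inequality \cite{Bu}, valid for martingale differences $d_v$,
\[
\E\Big|\sum d_v\Big|^p\le C\,\E\Big(\sum\E[d_v^2\mid\text{past}]\Big)^{p/2}+C\sum\E|d_v|^p .
\]
Apply it under $\PP^a$, stopping just before the running sum in $\Omega$ exceeds $y$. This yields $\PP^a(|Z|>x,\Omega\le y)\le Cyx^{-p}$. Consequently,
\[
\PP_n(|Z|>x)\le C\big(\Theta^{-3/4}\theta^{-1/2}+\theta^{7/8}y^{-1}+\Theta yx^{-p}\big).
\]
With $\Theta=t\theta^{-3/4}$ and $y=t\theta^{13/16}$, $t\ge1$, this is at most $C\theta^{1/16}(t^{-3/4}+t^2x^{-p})$. For $x\le1$, take $p=2$ and $t=1$, which gives $C\theta^{1/16}x^{-2}$. For $x\ge1$, take $p=4q+4$ and $t=x^{p/3}$, which gives $C\theta^{1/16}x^{-q-1}$. Integration proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{le:clt}
Let $\omega$ be predictable, with $[\omega]_q=O(1)$ for every $q$. Let $\chi=\chi_n$ satisfy $\E\chi(\xi)=0$, $\sup|\chi|=O(\sqrt n)$ and $\E(\chi(\xi)-\xi+1)^2\to0$. Assume that, for a constant $w$,
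\[
\frac1n\sum_v\omega_v^2\to w^2\quad\text{and}\quad \frac1n\max_k\Big|\sum_{v\le k}\omega_v\Big|\to0
\]
in $\PP_n$-probability. Then $n^{-1/2}\sum_v\omega_v\chi(\xi_v)$ converges in law to $\mathcal N(0,\sigma^2w^2)$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/2)$ and let $a=\lfloor\epsilon n\rfloor$, $b=n-a$. By Lemma \ref{le:mart} and H\"older's inequality, the indices outside $(a,b]$ contribute $O(\epsilon^c)$ in $\mathbf L^1$, both to the normalized sum and to $n^{-1}\sum\omega_v^2$. On $(a,b]$, replace $\omega$ by zero from the first $v$ at which one of the conditions
\[
|\omega_v|\le n^{1/4},\qquad \sum_{a<i\le v}\omega_i^2\le(w^2+1)n,\qquad \Big|\sum_{a<i\le v}\omega_i\Big|\le\eta_nn
\]
fails. This preserves predictability. If $\eta_n\to0$ slowly enough, it changes nothing with $\PP_n$-probability tending to one. Define $Z$ as in \eqref{goal}, let $V=n^{-1}\sum_{a<v\le b}\omega_v^2$, and fix $t\in\mathbf R$. The variable $\mathcal E=\exp(itZ+t^2\sigma^2V/2)$ is bounded. It suffices to prove $\E_n\mathcal E\to1$ and then to let $\epsilon\to0$.

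Work under $\PP^a$, conditionally on $\xi_1,\dots,\xi_a$. For a step function $g$, let $Z^g=n^{-1/2}\sum_{a<v\le b}g(v/n)(\xi_v-1)$. Expand to second order the conditional characteristic functions of the increments of $tZ+Z^g$. The first two conditions and uniform integrability control the remainders, and the third removes the cross term. The product of these characteristic functions is thus, uniformly,
\[
\exp\Big(-\frac{\sigma^2}2\Big(t^2V+\int_\epsilon^{1-\epsilon}g^2\Big)+o(1)\Big).
\]
The ratio of $e^{i(tZ+Z^g)}$ to this product has mean one. Comparing with the case $t=0$, we see that the mean of $(\mathcal E-1)e^{iZ^g}$ tends to zero. By Donsker's theorem and the boundedness of $\mathcal E$, the same holds with $e^{iZ^g}$ replaced by any bounded functional of the rescaled walk $(W_v-W_a)_{a\le v\le b}$ that is almost everywhere continuous for the limiting Wiener measure.

Suppose that $W_a/\sqrt n$ converges in $(0,\infty)$. By the local limit theorem, the density \eqref{dens} is bounded and differs from such a functional by $o(1)$ in probability. So the conditional mean of $\mathcal E$ under $\PP_n$ tends to one. Finally, $W_a/\sqrt n$ is tight in $(0,\infty)$ under $\PP_n$. Indeed,
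\[
\PP_n(W_a=x)\le C\sqrt n\,\PP(\#\tau>a,W_a=x)\le C_\epsilon n^{-1/2},
\]
and $\E[W_a\mathbf 1_{\#\tau>a}]=1$ gives $\E_nW_a\le C\sqrt n$.
\end{proof}

\section{Estimation procedure}\label{s:est}

\subsection{Definition of the estimator}

A \emph{kernel} is a function $K(x)=\sum_jc_je^{-z_j|x|}$, with finitely many terms and $z_j>0$, such that
\[
\sum_jc_j=1,\qquad\sum_jc_jz_j=0 .
\]
It has \emph{order} $r$ if, in addition, $\sum_jc_jz_j^{i/2}=0$ for $1\le i<r$. Kernels of any order are obtained by solving a Vandermonde system. For example, $3e^{-|x|}-3e^{-4|x|}+e^{-9|x|}$ has order $3$.

Choose a bandwidth $m$ with $2\max_jz_j\le m\le n$. Put $\rho_j=1-z_j/m$ and $\kappa(h)=\sum_jc_j\rho_j^{|h|}$. With $Y_0=Y_{2n}=0$, we define
\begin{equation}\label{est}
\widehat\beta=\frac1{2n}\sum_{k,l=1}^{2n}\kappa(k-l)(Y_k-Y_{k-1})(Y_l-Y_{l-1}),\qquad
\widehat\lambda=\sqrt{\max(\widehat\beta,0)/2}.
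\end{equation}
Without noise, $2n\widehat\beta=\sum_jc_jQ_{\rho_j}$, where
\[
Q_\rho=\sum_{k,l}\rho^{|k-l|}X_kX_l=2n+2\rho\sum_{l=1}^{2n}M_{l-1}X_l,\qquad M_l=\sum_{h\ge0}\rho^hX_{l-h}.
\]
The recursion $M_l=X_l+\rho M_{l-1}$, applied to the increments of $Y$, computes \eqref{est} in $O(n)$ operations.

\subsection{An exact decomposition}

With $T$ and $u$ as in \eqref{u}, define
\begin{gather*}
\beta_\rho=\frac{1+\rho}{1-\rho}\Big(\frac{\rho-T}{\rho+T}\Big)^2,\qquad
c_\rho=\frac{2-\rho-T}{(1-\rho)(\rho+T)},\qquad
\zeta(k)=\frac{\varphi(T)-T^k}{u},\\
g_v=\sum_{i=1}^{|v|}\rho^iT^{R_1(v)+\dots+R_i(v)},\qquad \gamma_v=u(1+g_v).
\end{gather*}
Note that $\E\zeta(\xi)=0$, and that $\gamma_v$ and $M_{t_v-1}$ are predictable.

\begin{proposition}\label{pr:id}
For every tree with $n$ nodes,
\begin{equation}\label{id}
Q_\rho=2n\beta_\rho+\frac{4\rho^3}{\rho+T}\sum_v(M_{t_v-1}+c_\rho)\gamma_v\zeta(\xi_v)-\frac{2\rho(\rho-T)}{(1-\rho)(\rho+T)}M_{2n}.
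\end{equation}
\end{proposition}

\begin{proof}
At time $l$, let $r_0$ be the number of unvisited children of the current node, $r_1$ that of its parent, and so on. Put
\[
G_l=\sum_{0\le i<H(l)}\rho^{i+1}T^{r_0+\dots+r_i},
\]
so that $G_0=G_{2n}=0$. The up-step into $v$ takes $G$ from $Tg_v$ to $\rho T^{\xi_v}(1+g_v)$. The down-step out of $v$ takes it from $\rho(1+g_v)$ to $g_v$. Since $T=\rho^2\varphi(T)$, both cases are summarized by
\begin{equation}\label{step}
\rho G_l-G_{l-1}=\frac{\rho+T}2X_l-\frac{\rho-T}2+D_l,
\end{equation}
where $D_{t_v}=-\rho^2\gamma_v\zeta(\xi_v)$ and $D_l=0$ on down-steps.

Multiply \eqref{step} by $M_{l-1}$ and sum over $1\le l\le2n$. As $\rho M_{l-1}=M_l-X_l$, the left side telescopes to $-\sum X_lG_l$. As $\sum X_l=0$, we have $(1-\rho)\sum M_{l-1}=-M_{2n}$. Hence
\begin{equation}\label{sum}
\frac{\rho+T}2\sum M_{l-1}X_l=-\sum X_lG_l-\frac{\rho-T}{2(1-\rho)}M_{2n}-\sum M_{l-1}D_l .
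\end{equation}
Let $\Gamma^+$ and $\Gamma^-=\sum_vg_v$ be the sums of $G_l$ over the up-steps and the down-steps. Summing \eqref{step} over the up-steps, and using $\sum G_l=\sum G_{l-1}$, we obtain respectively
\[
\rho\Gamma^+=T(n+\Gamma^-)+\sum D_l,\qquad \Gamma^++\Gamma^-=T\Gamma^-+\rho(n+\Gamma^-).
\]
Solving these two equations gives
\[
-\sum X_lG_l=\Gamma^--\Gamma^+=c_\rho\Big((\rho^2-T)n-\sum D_l\Big)-\rho n .
\]
Insert this in \eqref{sum}. The result follows from the identity $1+\frac{2\rho}{\rho+T}\big(c_\rho(\rho^2-T)-\rho\big)=\beta_\rho$.
\end{proof}

The deterministic part of the error of $\widehat\beta$ is thus
\[
b_m=\sum_jc_j\beta_{\rho_j}-\beta .
\]

\begin{lemma}\label{le:bias}
We have $b_m\to0$ as $m\to\infty$. If $\E\xi^{r+2}$ is bounded over the class and the kernel has order $r$, then $|b_m|\le Cm^{-r/2}$.
\end{lemma}

\begin{proof}
Write $\rho=1-t^2$. By \eqref{u},
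\[
\frac ut=\Big(\frac{(2-t^2)\varphi(1-u)}{\psi(u)}\Big)^{1/2},\qquad
\beta_\rho=\frac{(2-t^2)(u/t-t)^2}{(2-u-t^2)^2}.
\]
Thus $\beta_\rho$ is bounded and tends to $1/\psi(0)=\beta$ as $t\to0$. Under the moment assumption, $\psi$ has $r$ continuous and uniformly bounded derivatives. By the implicit function theorem, so has $t\mapsto u$ on an interval $[0,t_0]$ that depends only on the class. The two formulas then give the same property for $u/t$ and for $\beta_\rho$. Apply Taylor's formula at the points $t=\sqrt{z_j/m}$.
\end{proof}

\subsection{Asymptotic behavior of the quadratic forms}

\begin{proposition}\label{pr:Q}
Fix $z>0$ and $q\ge2$. For $2z\le m\le n$ and $\rho=1-z/m$,
\begin{equation}\label{Qq}
\|Q_\rho-2n\beta_\rho\|_q\le C\sqrt{nm}.
\end{equation}
If $m\to\infty$ and $m/n\to0$, then for every kernel
\[
\frac1{\sqrt{nm}}\sum_jc_j(Q_{\rho_j}-2n\beta_{\rho_j})\xrightarrow{(d)}\mathcal N\Big(0,\,4\beta^2\int_{\mathbf R}K^2\Big).
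\]
\end{proposition}

\begin{proof}
\textbf{Moment bound.} We have $M_l=(1-\rho)\sum_{h\ge1}\rho^{h-1}(H(l)-H(l-h))$ and $M_{2n+h}=\rho^hM_{2n}$. Lemma \ref{le:inc} therefore gives
\begin{equation}\label{M}
\sum_{l\in\Z}\E_n|M_l|^q\le Cnm^{q/2},\qquad\|M_{2n}\|_q\le C\sqrt m\,(n/m)^{1/q}.
\end{equation}
Apply Lemma \ref{le:spine} with $\min(i,\lfloor n/2\rfloor)$ ancestors, together with \eqref{u2}. It shows that the $i$th term of $g_v$ has $[\,\cdot\,]_q$-norm at most $Ce^{-cui}$, so $[\gamma]_q\le C$. Also $c_\rho\le C\sqrt m$ and $|\zeta(k)|\le\min(k+1,C\sqrt m)$, and the coefficient of $M_{2n}$ in \eqref{id} is $O(\sqrt m)$. Lemma \ref{le:mart} proves \eqref{Qq}.

\textbf{Reduction to one sum.} From now on $m\to\infty$ and $m/n\to0$. We claim that $[\gamma-\beta]_q\to0$ for all $q$. Fix $a>0$. By Lemma \ref{le:spine}, the expected number of nodes with $|v|\le a/u$ is $o(n)$. Under $\PP$, the law of large numbers gives
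\[
u\sum_{i\le a/u}\rho^iT^{R_1+\dots+R_i}\to\int_0^ae^{-\sigma^2y/2}\,dy
\]
in probability, and Lemma \ref{le:spine} transfers this to a uniform node. The terms $i>a/u$ contribute $O(e^{-ca})$. Letting $a\to\infty$ and using the moment bounds proves the claim.

Next, $\E(\zeta(\xi)-\xi+1)^2\to0$ by uniform integrability. Since $\sum_v(\xi_v-1)=-1$, property (B), applied to the two halves of the bridge, gives $\sum_v\zeta(\xi_v)=o_P(\sqrt n)$. By \eqref{M} with $q=4$, we also have $M_{2n}=o_P(\sqrt n)$. We use a superscript $j$ for the quantities attached to $\rho_j$. In \eqref{id}, Lemma \ref{le:mart} allows us to replace $\gamma_v^j$ by $\beta$ and $\zeta^j$ by $\zeta^1$. The variable in the statement therefore equals
\[
\frac{2\beta}{\sqrt n}\sum_v\omega_v\zeta^1(\xi_v)+o_P(1),\qquad\omega_v=\frac1{\sqrt m}\sum_jc_jM^j_{t_v-1}.
\]

\textbf{Conditions of Lemma \ref{le:clt}.} Summing geometric series and using \eqref{Qq}, we get
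\begin{equation}\label{MM}
\sum_{l\in\Z}M^i_lM^j_l=\frac{Q_{\rho_i}+Q_{\rho_j}}{2(1-\rho_i\rho_j)}=\frac{2\beta nm}{z_i+z_j}+o_P(nm).
\end{equation}
The terms $l\ge2n$ contribute $o_P(nm)$. A sum over the up-steps is obtained by inserting the factor $(1+X_l)/2$. For every finitely supported sequence $F$ and every integer $h\ge1$,
\begin{equation}\label{abel}
\Big|\sum_lF_lX_l\Big|\le\frac1h\sum_l|F_l|\,|H(l+h-1)-H(l-1)|+h\sum_l|F_l-F_{l-1}|.
\end{equation}
Take $h=\lceil m^{1/3}\rceil$ and $F_l=M^i_{l-1}M^j_{l-1}\mathbf 1_{l\le2n}$. By Lemma \ref{le:inc}, \eqref{M} and $|M_l-M_{l-1}|\le2$, the right side is $O_P(nm^{5/6})$. Hence
\[
\frac1n\sum_v\omega_v^2\to\beta\sum_{i,j}\frac{c_ic_j}{z_i+z_j}=\frac\beta2\int K^2 .
\]
In the same way, \eqref{abel} gives $\max_{k\le2n}|\sum_{l\le k}M_{l-1}X_l|=O_P(nm^{1/3})$. Finally, by Jensen's inequality and Lemma \ref{le:inc} with $h=2n$,
\[
0\le\sum_{l\le k}M_{l-1}=\sum_{h\ge1}\rho^{h-1}H(k-h)\le Cm^{3/4}\Big(\sum_lH(l)^4\Big)^{1/4}=O_P\big((nm)^{3/4}\big).
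\]
Both bounds are $o_P(n\sqrt m)$. Lemma \ref{le:clt} applies, and $\sigma^2\beta=2$ gives the stated variance.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Error bound and asymptotic normality}

\begin{theorem}\label{th:upper}
For every kernel, every $q\ge2$ and every $s\ge0$,
\begin{equation}\label{upper}
\|\widehat\beta-\beta-b_m\|_q\le C\Big(1+\frac{s^2}{m^2}\Big)\sqrt{\frac mn},\qquad
|\widehat\lambda-\lambda|\le\frac\sigma2|\widehat\beta-\beta| .
\end{equation}
If $m\to\infty$, $m/n\to0$ and $s/m\to\alpha\in[0,\infty)$, then $\sqrt{n/m}\,(\widehat\beta-\beta-b_m)$ converges in law to $\mathcal N(0,V)$, where
\[
V=\beta^2\int K^2+2\beta\alpha^2\int(K')^2+\alpha^4\int(K'')^2 .
\]
If moreover $b_m=o(\sqrt{m/n})$, then $\sqrt{n/m}\,(\widehat\lambda-\lambda)$ converges to $\mathcal N(0,V/(8\beta))$ in law and with all moments.
\end{theorem}

\begin{proof}
Let $A$ be the matrix indexed by $\{1,\dots,2n-1\}$ with entries $A_{kl}=2\kappa(k-l)-\kappa(k-l+1)-\kappa(k-l-1)$. Summation by parts gives
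\begin{equation}\label{dec}
2n\widehat\beta=\langle Y,AY\rangle=\sum_jc_jQ_{\rho_j}+2s\langle AH,\varepsilon\rangle+s^2\langle\varepsilon,A\varepsilon\rangle .
\end{equation}
The diagonal of $A$ vanishes because $\sum c_jz_j=0$. Off the diagonal, $A_{kl}=-m^{-2}\sum_jc_jz_j^2\rho_j^{|k-l|-1}$. So $\|A\|_{\rm op}\le C/m$ and $\tr A^2\le Cn/m^3$. Moreover,
\[
(AH)_k=\frac1m\sum_jc_jz_j\big(M^j_k-\widetilde M^j_{k}\big),\qquad\widetilde M_k^j=\sum_{h\ge0}\rho_j^hX_{k+1+h}.
\]
By \eqref{M} and mirror symmetry, the Euclidean norm $|AH|$ is $O(\sqrt{n/m})$ in every $\mathbf L^q$. For Gaussian polynomials of degree at most two, the $\mathbf L^q$ norm is bounded by a constant times the $\mathbf L^2$ norm. Together with \eqref{Qq}, this proves the first bound in \eqref{upper}. The second is elementary.

In the limiting regime, $\tr A^2\sim2nm^{-3}\int(K'')^2$. If $z_i\ne z_j$, then
\[
\sum_{k\in\Z}M^i_k\widetilde M^j_k=\frac{Q_{\rho_i}-Q_{\rho_j}}{2(\rho_i-\rho_j)}=o_P(nm).
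\]
The estimate $o_P(nm)$ extends to $z_i=z_j$, because replacing $z$ by $z'$ changes $\widetilde M$ in $\ell^2(\Z)$ by at most $|z-z'|/z'$ times its norm. Combining this with \eqref{MM} and its mirror image, we obtain
\[
|AH|^2=\frac{2\beta n}m\int(K')^2+o_P(n/m).
\]
Here the indices $k\le0$ and $k\ge2n$ are negligible by the second bound in \eqref{M}.

Condition on the tree and diagonalize $A$. The last two terms of \eqref{dec}, divided by $\sqrt{nm}$, become a sum of independent variables $x_i\varepsilon_i'+y_i((\varepsilon_i')^2-1)$, with $\varepsilon_i'$ standard Gaussian and $\max|y_i|=O(\sqrt{m/n})$. The conditional variance tends in probability to $8\beta\alpha^2\int(K')^2+4\alpha^4\int(K'')^2$, and all higher cumulants tend to zero. These terms are therefore asymptotically Gaussian and independent of the first one. Proposition \ref{pr:Q} gives the limit for $\widehat\beta$. The last assertion follows from the delta method and \eqref{upper}.
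\end{proof}

\subsection{Consistency from one tree and from a forest}

\begin{theorem}\label{th:cons}
Let $\mu$ be critical with finite positive variance. If $s=o(n)$, then for any kernel and $m=s+\sqrt n$,
\[
\|\widehat\lambda-\sigma^{-1}\|_q\to0\quad\text{for every }q<\infty .
\]
Conversely, along a sequence with $\liminf s/n>0$, no estimator converges in probability to $\sigma^{-1}$ under each of two such laws with different variances.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{th:upper} and Lemma \ref{le:bias}. For the second, let $P_\mu$ be the law of $Y$ and $P_0$ that of $s\varepsilon$. By convexity of the Kullback--Leibler divergence and Lemma \ref{le:inc},
\[
\mathrm{KL}(P_0\,\|\,P_\mu)\le\frac{1}{2s^2}\sum_k\E_nH(k)^2\le C\frac{n^2}{s^2}=O(1).
\]
So an event of $P_0$-probability at least $1/2$ has probability bounded below under both laws. Apply this either to the event that the estimator exceeds the midpoint of the two values of $\lambda$, or to its complement.
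\end{proof}

We now return to the setting of \cite{AGH}. Let $e(a)=\sup_{n\ge a}\|\widehat\lambda-\lambda\|_2$, which tends to zero in the first case of Theorem \ref{th:cons}. Suppose that $\E\xi^{r+2}<\infty$ and $s\le n^{1/(r+1)}$. Then a kernel of order $r$ and $m=n^{1/(r+1)}$ give
\[
e(a)\le Ca^{-r/(2r+2)}.
\]

\begin{corollary}\label{cor:forest}
Let $\widehat\lambda_1,\widehat\lambda_2,\dots$ be computed from independent observations of trees with at least $a$ nodes each, and let $\overline\lambda_N$ be the mean of the first $N$ of them. Then
\[
\Big\|\sup_{N\ge1}|\overline\lambda_N-\lambda|\Big\|_2\le5e(a),\qquad\limsup_{N\to\infty}|\overline\lambda_N-\lambda|\le e(a)\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
The bias and the standard deviation of each term are at most $e(a)$. By Doob's inequality on the ranges $2^j\le N<2^{j+1}$, the supremum of the centered means has second moment at most $\sum_{j\ge0}4^{1-j}2^{j+1}e(a)^2=16e(a)^2$. The second bound follows from Kolmogorov's strong law.
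\end{proof}

\begin{remark}
Let $s\le m$, and add to $Y$ any vector, possibly depending on the tree and on the noise, whose root mean square is at most $\eta$. The bounds on $A$ and $AH$ show that $\widehat\beta$ changes by $O(\eta/\sqrt m+\eta^2/m)$ in $\mathbf L^q$. With a suitable bandwidth, consistency thus survives every perturbation of size $o(\sqrt n)$. This covers the missing leaves considered in \cite{AGH}, since flattening the peaks changes the path by at most one.
\end{remark}

\subsection{Optimality}

We first bound the information in the family \eqref{lf}. Let $I_n$ be the Fisher information of $Y$ about the parameter $\log\beta$.

\begin{proposition}\label{pr:info}
Uniformly over $\mathcal L$ and $s\ge0$, we have $I_n\le Cn/(1+s)$. If $s\to\infty$ and $s/n\to0$, then for each fixed $p$,
\[
\limsup_{n\to\infty}\frac snI_n\le\frac{\sqrt\beta}4 .
\]
\end{proposition}

\begin{proof}
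\textbf{Blocks.} Delete the first and last steps of the path and lower it by one. Let $\nu_i$, $1\le i<n$, be the number of down-steps that immediately follow the $i$th up-step. A tree with $k$ leaves has probability proportional to $\beta^{-2k}$, and $k=\#\{i:\nu_i>0\}$. It follows that the $\nu_i$ are i.i.d.\ with law $\mu_{1-p}$, of mean $1$ and variance $2\beta$, conditioned on the heights $x_i=\sum_{l\le i}(1-\nu_l)$ being nonnegative and ending at zero.

For a block $B$ of $\ell$ consecutive indices, put
\[
k_B=\#\{i\in B:\nu_i>0\},\quad\delta_B=k_B-p\ell,\quad d_B=\sum_{i\in B}(\nu_i-1),\quad U_B=2\delta_B-pd_B .
\]
Write $U$ for the value of $U_B$ on the whole index set. The score of the tree is $-(U-\E_nU)$, so that $I_n=\Var\E_n[U\mid Y]$.

Halve the index set repeatedly, as evenly as possible, until only singletons remain. At level $j$ there are at most $2^j$ blocks, of length comparable to $\ell_j=(n-1)2^{-j}\ge1/2$. Let $O_B$ be the maximum of $|\delta_{B'}|+|d_{B'}|$ over the subintervals $B'$ of $B$. Then
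\begin{equation}\label{osc}
\sum_{B\text{ of level }j}\E_nO_B^q\le C2^j\ell_j^{q/2},\qquad q\ge2 .
\end{equation}
Indeed, $(\nu_{n-1},\dots,\nu_1,0)$ is the degree sequence of a conditioned tree with offspring law $\mu_{1-p}$, hence a cyclic shift of a bridge. Cut this bridge into pieces of length comparable to $\ell_j$ and at most $n/2$. Whatever the shift, each block meets a bounded number of pieces, and conversely. Now use (B) and the maximal moment inequality for i.i.d.\ sums.

Let $\mathcal F_j$ be generated by the heights at the ends of the blocks of level $j$. These heights determine the time interval covered by each block. Let $Y_B$ denote the observations in that interval. Given $\mathcal F_j$, the pairs $((\nu_i)_{i\in B},Y_B)$ are independent. For $B$ of level $j$, put $\overline U_B=\E_n[U_B\mid\mathcal F_j]$. Although $U_B$ is of order $\sqrt\ell$, this conditional mean is of order one.

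\begin{lemma}\label{le:score}
For a block $B$ of level $j$ and length $\ell$,
\[
|\overline U_B|\le C\,\E_n\big[1+(\delta_B^2+d_B^2)/\ell\mid\mathcal F_j\big].
\]
If $\ell\to\infty$, $d_B=O(\sqrt\ell)$ and the initial height $x$ satisfies $x/\sqrt\ell\to\infty$, then
\[
\overline U_B=\frac12-\frac{d_B^2}{4\beta\ell}+o(1).
\]
\end{lemma}

We prove this lemma after Theorem \ref{th:minimax}.

\textbf{Information at each scale.} If $B$ splits into $B'$ and $B''$, put $\Delta_B=\overline U_{B'}+\overline U_{B''}-\overline U_B$. For a singleton, put $\Delta_B=0$. Let $\Delta^j$ be the sum of the $\Delta_B$ over level $j$. Then $U-\E_nU=\sum_j\Delta^j$ and $\E_n[\Delta_B\mid\mathcal F_j]=0$. By the lemma and \eqref{osc}, $\sum_B\E_n\Delta_B^8\le C2^j$. Conditional independence gives
\begin{equation}\label{orth}
\|\E_n[\Delta^j\mid Y]\|_2^2\le\|\E_n[\Delta^j\mid Y,\mathcal F_j]\|_2^2=\sum_B\|\E_n[\Delta_B\mid Y_B,\mathcal F_j]\|_2^2 .
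\end{equation}
This is always at most $C2^j$.

Suppose that $\ell_j<s$, and work conditionally on $\mathcal F_j$. Let $J_B$ be the mutual information between the path in $B$ and $Y_B$. Comparing with the Gaussian law centered at the constant path gives
\[
J_B\le\frac1{2s^2}\E_n\big[(2\#B+O_B)(1+O_B)^2\mid\mathcal F_j\big].
\]
Thus $\sum_B\E_nJ_B\le C2^j\ell_j^2/s^2$. If a function of the path in $B$ is bounded by $t$, Pinsker's inequality shows that its conditional expectation given $Y_B$ has variance at most $2t^2J_B$. Truncating $\Delta_B$ at $\pm t$, we bound \eqref{orth} by $C2^j(t^2\ell_j^2/s^2+t^{-6})$. With $t=(s/\ell_j)^{1/4}$, we conclude that, at every level,
\begin{equation}\label{scale}
\|\E_n[\Delta^j\mid Y]\|_2\le C\sqrt{n/\ell_j}\,\min\{1,(\ell_j/s)^{3/4}\}.
\end{equation}
Summing over $j$ proves the first assertion.

\textbf{The constant.} Fix a large power of two $\Theta$. Choose $j$ with $\Theta s\le\ell_j<2\Theta s$, and $j'$ with $2^{j'-j}=\Theta^2$. Passing to a subsequence, we may assume that $2\sqrt\beta\,\ell_j/s$ has a limit $a$. For $B$ of level $j$, let $\Psi_B=\sum_{B'}\overline U_{B'}-\overline U_B$, where the sum runs over the blocks $B'\subset B$ of level $j'$. By \eqref{scale} and conditional independence,
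\begin{equation}\label{three}
\sqrt{I_n}\le C\Theta^{-1/4}\sqrt{n/s}+\Big(\sum_B\|\E_n[\Psi_B\mid Y_B,\mathcal F_j]\|_2^2\Big)^{1/2}.
\end{equation}

For a uniformly chosen block of level $j$, the variable $d_B/\sqrt{\ell_j}$ is tight by \eqref{osc}. Its initial height, divided by $\sqrt{\ell_j}$, tends to infinity in probability, by Aldous' theorem and $\ell_j=o(n)$. Condition on a sequence of endpoints with these properties. The constraint of nonnegativity then has probability tending to one. By the invariance principle for lattice bridges \cite{Li}, the path in the block, minus its chord and divided by $\sqrt{2\beta\ell_j}$, converges to a standard Brownian bridge $\mathbf b$ on $[0,1]$. By Lemma \ref{le:score}, $\Psi_B$ converges jointly with it to
\[
\Psi=\frac12\Big(\Theta^2-1-\Theta^2\sum_{i=1}^{\Theta^2}\big(\mathbf b(i/\Theta^2)-\mathbf b((i-1)/\Theta^2)\big)^2\Big).
\]

The block contains $(2+o(1))\ell_j$ observations. By sufficiency, observing $Y_B$ is equivalent to observing, in standard white noise on $[0,1]$, a step function that converges in law to $a\mathbf b$. Let $\mathcal Y$ denote $a\mathbf b$ observed in white noise. We claim that
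\begin{equation}\label{lim}
2^{-j}\sum_B\|\E_n[\Psi_B\mid Y_B,\mathcal F_j]\|_2^2\to\E\big(\E[\Psi\mid\mathcal Y]\big)^2 .
\end{equation}
The eighth moment bound allows us to truncate $\Psi_B$ and $\Psi$ at $\pm t$. For a variable $F$ bounded by $t$,
\[
\E\big(\E[F\mid\mathcal Y]\big)^2=\sup_{|g|\le t}\E\big[2Fg(\mathcal Y)-g(\mathcal Y)^2\big].
\]
Couple the variables and the signals so that they converge almost surely. Two shifts of white noise are close in total variation when the shifts are close in $\mathbf L^2[0,1]$. So the expectations on the right converge uniformly in $g$, which proves \eqref{lim}.

Finally, write $\mathbf b(x)=\sum_{i\ge1}Z_i\sqrt2\sin(\pi ix)/(\pi i)$ with independent standard Gaussian $Z_i$. Then $\Psi=\frac12(\tr\Pi-|\Pi Z|^2)$ for an orthogonal projection $\Pi$ of finite rank. The variables $\E[Z_i\mid\mathcal Y]$ are independent centered Gaussians with variances $a^2/(a^2+\pi^2i^2)$, and the conditional covariance of $Z$ is deterministic. Hence
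\[
\E\big(\E[\Psi\mid\mathcal Y]\big)^2\le\frac12\sum_{i\ge1}\Big(\frac{a^2}{a^2+\pi^2i^2}\Big)^2\le\frac a8 .
\]
Since $2^ja/8\sim\sqrt\beta\,n/(4s)$, it remains to let $\Theta\to\infty$ in \eqref{three}.
\end{proof}

For a set $\mathcal P$ of offspring distributions, define the minimax risk in the model \eqref{model} by
\[
\mathcal R_n(\mathcal P,s)=\inf_{\lambda^*}\sup_{\mu\in\mathcal P}\ \sigma\,\E_n\big[(\lambda^*(Y)-\sigma^{-1})^2\big].
\]
The weight $\sigma$ is bounded above and below on $\mathcal M_r$, so it only affects constants.

\begin{theorem}\label{th:minimax}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] If $n^{1/(r+1)}\le s\le n$, then $cs/n\le\mathcal R_n(\mathcal M_r,s)\le Cs/n$.
\item[(ii)] If $s/\sqrt n\to\infty$ and $s/n\to0$, then
\[
\mathcal R_n(\mathcal M_r,s)\sim\frac s{\sqrt2\,n}.
\]
\item[(iii)] For all $0\le s\le n$, we have $c(1+s)/n\le\mathcal R_n(\mathcal L,s)\le C(1+s)/n$. This upper bound also holds for the laws in $\mathcal M_r$ supported by a fixed set $\{0,\dots,d\}$.
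\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lower bounds.} In the family $\mathcal L$, the Fisher information about $\lambda$ is $4\sigma^2I_n$. Let $w$ be a smooth prior density that vanishes at the ends of the parameter interval, with $\int(w')^2/w<\infty$. The van Trees inequality \cite{GL} states that every estimator satisfies
\[
\int\E_n[(\lambda^*-\lambda)^2]\,w(\lambda)\,d\lambda\ge\Big(\int4\sigma^2I_n\,w+\int\frac{(w')^2}w\Big)^{-1}.
\]
The first part of Proposition \ref{pr:info} gives the lower bounds in (i) and (iii). By the second part, $\limsup(s/n)4\sigma^2I_n\le\sqrt2\,\sigma$. Apply the reverse Fatou lemma, which the first part justifies, and then shrink the support of $w$ to a point. This gives the lower bound in (ii).

\textbf{Upper bound in (i).} Use Theorem \ref{th:upper} and Lemma \ref{le:bias} with $m=s$ and a kernel of order $r$.

\textbf{Upper bound in (ii).} Take $m=s$. Every kernel has order $1$, so $b_m=O(s^{-1/2})=o(\sqrt{s/n})$. By Plancherel's formula, $V=\frac1{2\pi}\int(\beta+y^2)^2\widehat K(y)^2dy$. As $z_1,z_2\to\sqrt\beta$, the kernels
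\[
K(x)=\frac{z_2e^{-z_1|x|}-z_1e^{-z_2|x|}}{z_2-z_1}
\]
satisfy $\widehat K(y)\to4\beta^{3/2}(\beta+y^2)^{-2}$, and $V\to4\beta^{3/2}$.

Fix $\eta>0$. By compactness, there are finitely many kernels $K_i$ and a continuous partition of unity $(w_i)$ on $\mathbf R$ with the following property: for every value of $\beta$ in the closure of its range over $\mathcal M_r$, the variance of $K_i$ is at most $(1+\eta)4\beta^{3/2}$ whenever $w_i(\beta)>0$. Let $\widehat\beta_i,\widehat\lambda_i$ be the estimators built on $K_i$, and put $\lambda^*=\sum_iw_i(\widehat\beta_1)\widehat\lambda_i$. Along any sequence of laws with convergent variances, $w_i(\widehat\beta_1)\to w_i(\beta)$ in probability. Theorem \ref{th:upper} and Minkowski's inequality give
\[
\limsup\frac ns\,\E_n[(\lambda^*-\lambda)^2]\le(1+\eta)\frac{4\beta^{3/2}}{8\beta}=\frac{1+\eta}{\sqrt2\,\sigma}.
\]
Every sequence in $\mathcal M_r$ has such a subsequence, so the bound is uniform.

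\textbf{Upper bounds in (iii).} Both families are smoothly parametrized by a compact convex set of finite dimension. Take a kernel of order $3$ and $m=s+m_1$, with $m_1$ a large constant. If $m>n$, a constant estimator suffices. Otherwise, the proof of Lemma \ref{le:bias}, differentiated in the parameter, shows that $\mu\mapsto b_m(\mu)$ is Lipschitz with constant $Cm^{-3/2}$.

The parameter is a Lipschitz function of $\beta_\rho$ at finitely many fixed values of $\rho$. To see this, note that $\beta_\rho$ determines $T\in(0,\rho^2]$ in a Lipschitz way. For two laws, the equation $\varphi(T)=T/\rho^2$ gives
\[
|\varphi_\mu(T_\mu)-\varphi_{\mu'}(T_\mu)|\le5|T_\mu-T_{\mu'}| .
\]
For bounded support, interpolate at $d+1$ points $T_\mu$, which are uniformly separated because $dT/d\rho\ge2\rho\mu(0)$. For $\mathcal L$, one point suffices because $\partial_p\varphi(x)=(1-x)^2/(1-px)^2$.

For fixed $\rho$, compute $Q_\rho/(2n)$ from $Y$ and subtract the known mean of the pure noise term. As in \eqref{dec}, this estimates $\beta_\rho$ with $\mathbf L^2$ error at most $C(1+s^2)/\sqrt n$. A minimum distance fit then gives an estimator $\widehat\mu$ in the family with the same accuracy. The $\mathbf L^2$ error of $\widehat\beta-b_m(\widehat\mu)$ is at most
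\[
C\sqrt{m/n}+Cm^{-3/2}(1+s^2)/\sqrt n\le C\sqrt{(1+s)/n}.
\]
Taking the square root as in \eqref{est} completes the proof.
\end{proof}

\begin{remark}
On $\mathcal M_r$ with $s<n^{1/(r+1)}$, our bounds on the risk are $c(1+s)/n$ and $Cn^{-r/(r+1)}$, and we do not close this gap. We also do not determine the minimax constant when $s=O(\sqrt n)$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{le:score}]
We drop the index $B$, and $\E$ denotes expectation given the endpoints. The block has $\ell$ up-steps and $D=\ell+d$ down-steps, and goes from height $x$ to height $y=x-d$. If $D=0$, then $|U|\le d^2/\ell$, so we assume $D\ge1$.

By \cite[Section 10.14]{Kr}, the number of nonnegative paths with these data and $k$ peaks is
\[
\binom\ell k\binom Dk-\binom{\ell+x+1}k\binom{D-x-1}k,
\]
where the second term is zero if $D\le x$. Our paths start with an up-step. Subtracting those that start with a down-step leaves, for $1\le k\le\min(\ell,D)$,
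\[
\binom\ell k\binom{D-1}{k-1}-\binom{\ell+x}{k-1}\binom{D-x-1}k=\binom\ell k\binom{D-1}{k-1}\Phi(k).
\]
Here $\Phi(k)=1-\prod_{i=0}^{k-1}(1-e_i)$, with
\[
e_0=1\wedge\frac{y+1}\ell,\qquad e_i=1\wedge\frac{(x+1)(y+1)}{(\ell-i)(D-i)}\quad(i\ge1).
\]
The conditional law of $k$ is thus proportional to $w(k)\Phi(k)$, where $w(k)=\beta^{-2k}\binom\ell k\binom{D-1}{k-1}$.

Multiply the identity $k(k+1)w(k+1)=\beta^{-2}(\ell-k)(D-k)w(k)$ by $\Phi(k)$ and sum over $k$, as in Stein's method. This gives
\[
\E\big[k^2-\beta^{-2}(\ell-k)(D-k)\big]=\E[k+\Xi],\qquad\Xi=k(k-1)\Big(1-\frac{\Phi(k-1)}{\Phi(k)}\Big).
\]
Substituting $k=p\ell+\delta$ and $\beta=(1-p)/p$, we obtain
\begin{equation}\label{stein}
\overline U=\frac\beta\ell\,\E\big[k+\Xi-(1-\beta^{-2})\delta^2-\beta^{-2}d\delta\big].
\end{equation}
For $k\ge2$, we have
\[
\Phi(k)-\Phi(k-1)=e_{k-1}(1-\Phi(k-1)),\qquad\Phi(k)\ge(k-1)e_1(1-\Phi(k-1)).
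\]
So $0\le\Xi\le ke_{k-1}/e_1$. If $|\delta|$ and $|d|$ are at most $(1-p)\ell/4$, this is $O(\ell)$. Otherwise $\Xi\le\ell^2\le C(\delta^2+d^2)$. The first assertion follows from \eqref{stein}.

Under the assumptions of the second assertion, $\ell e_1\to\infty$. For $|\delta|\le\min(p,1-p)\ell/4$, we have $1-\Phi(k-1)\le e^{-c\ell e_1}$ and $e_{k-1}\le Ce_1$. In this range, $\Phi(k)\to1$ and $\Xi=o(\ell)$ uniformly. The weight $w(k)$ is proportional to the product of the probabilities of $k$ under $\mathrm{Bin}(\ell,p)$ and of $k-1$ under $\mathrm{Bin}(D-1,p)$. The other values of $k$ therefore have exponentially small probability, and the de Moivre--Laplace theorem gives
\[
\E\delta=\frac{pd}2+o(\sqrt\ell),\qquad\E\delta^2=\frac{p(1-p)\ell}2+\frac{p^2d^2}4+o(\ell).
\]
Inserting these estimates in \eqref{stein} gives $\overline U=\frac12-d^2/(4\beta\ell)+o(1)$.
\end{proof}

\end{document}
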